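\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\G}{\mathcal G}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\dist}{\operatorname{dist}}

\title{Mercer expansions of dot-product kernels with\\ eigenfunctions uniformly bounded by $O(\sqrt{d\log d})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many guarantees for kernel regression and kernel bandits assume that the Mercer eigenfunctions lie in a ball of $\mathcal L_\infty$, and the radius of that ball enters the bounds. For dot-product kernels on the unit sphere of $\R^d$, a class that contains the Gaussian and the neural tangent kernels, the classical eigenfunctions violate this assumption. Recent work shows that another choice satisfies it in each fixed dimension $d\ge4$. We ask how the radius grows with $d$, which decides whether the assumption is usable for high-dimensional inputs. We prove that every such kernel has a Mercer expansion, under the uniform measure, whose eigenfunctions are all bounded by $C\sqrt{d\log d}$, with $C$ an absolute constant. For the Gaussian kernel no radius below $\sqrt d$ is possible, so the growth is determined up to a factor $\sqrt{\log d}$. The construction recombines well-separated functions by sums and differences.
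\end{abstract}

\section{Introduction}

Kernel methods learn a function from examples by regularizing in a reproducing kernel Hilbert space, and much of their statistical theory is read off a Mercer expansion. Dot-product kernels on the unit sphere of $\R^d$ are a standard model for high-dimensional inputs. They include the restrictions of the Gaussian, Laplace and Mat\'ern kernels, and the neural tangent kernels of fully connected networks (Bietti and Mairal, 2019).

Several results need more than eigenvalue decay: they assume that all the eigenfunctions are bounded by one constant $M$. Examples concern regularized regression (Mendelson and Neeman, 2010), bandits (Vakili et al., 2021) and covariate shift (Ma et al., 2023). The assumption is hard to verify (Janz et al., 2026) and can fail for smooth kernels (Zhou, 2002). On the sphere it fails for the classical spherical harmonics (Minh et al., 2006). The eigenvalues are multiple there, however, so other bases are available.

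Random bases of degree $\ell$ have sup norm of order $\sqrt{\log\ell}$ in fixed dimension (Burq and Lebeau, 2013), and so give no finite $M$. For even $d$, Ryll and Wojtaszczyk (1983) found one bounded harmonic of each degree, with a bound exponential in $d$. Bounded orthonormal systems of polynomials and of holomorphic sections were built by Bourgain (1985), Shiffman (2014), Marzo and Ortega-Cerd\`a (2014) and Gon\c calves et al.\ (2026). The closest work is He et al.\ (2026), who obtain complete bounded bases of spherical harmonics for each fixed $d\ge4$; see also Dai and Ran (2026). For learning theory the finiteness of $M$ is only a first step, because a constant exponential in $d$ makes the guarantees void in high dimension. To our knowledge, no bound polynomial in $d$ and valid in all degrees has been available.

We prove that $M=O(\sqrt{d\log d})$ suffices for all dot-product kernels at once, while the Gaussian kernel forces $M\ge\sqrt d$. The proof does not use the fixed-dimension theorems. Its main idea comes from Bisiacco and Pillonetto (2024), who studied non-Mercer expansions of the Gaussian kernel on the line. They measure an expansion by $\sum_k\|\psi_k\|_\infty^2$, and they show that repeated sums and differences make a whole group of separated bumps contribute only as much as one of them. We extend this to separated spaces of unequal dimensions. We then arrange the spherical harmonics into such groups, at a loss that does not grow with $d$.

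Other ingredients are also borrowed. Superposing Gaussian beams is an approach of Bourgain and of Han (2022), and beams are also used by He et al.\ (2026). Equalizing sup norms by Haar matrices goes back to Olevskii (1975), and localizing by concentration operators to Landau and Pollak (1962). For odd $d$ we use a lattice familiar from space-time coding (Elia et al., 2006). Section 2 states the results and Section 3 proves them.

\section{The main result}

Let $\Sp$ be the unit sphere of $\R^d$ with the uniform probability measure, and let $H_\ell$ be the space of real spherical harmonics of degree $\ell$. A dot-product kernel is a continuous positive semidefinite kernel $K(x,y)=F(x\cdot y)$ on $\Sp$. By Schoenberg (1942) there are $\lambda_\ell\ge0$ such that, for any orthonormal bases $\{\psi_{\ell,i}\}_i$ of the spaces $H_\ell$,
\begin{equation}\label{mercer}
K(x,y)=\sum_{\ell\ge0}\lambda_\ell\sum_i\psi_{\ell,i}(x)\psi_{\ell,i}(y),
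\qquad \sum_{\ell\ge0}\lambda_\ell\dim H_\ell=F(1),
\end{equation}
with uniform convergence. This is a Mercer expansion.

\begin{definition}
The eigenfunction radius $M(K)$ is the infimum of $\sup_k\|\psi_k\|_\infty$ over all the Mercer expansions of $K$ with orthonormal eigenfunctions $\psi_k$.
\end{definition}

\begin{proposition}\label{main}
There is an absolute constant $C$ such that, for all $d\ge4$ and $\ell\ge1$, the space $H_\ell$ has an orthonormal basis with
$$
\|\psi_{\ell,i}\|_\infty\le C\sqrt{d\,\log\min\{2\ell,d\}}\qquad\text{for all }i.
$$
\end{proposition}

Suppose that $\lambda_1$ is positive and differs from every other $\lambda_\ell$. Its normalized eigenfunctions are then $\sqrt d\,u\cdot x$ with $|u|=1$, and they have sup norm $\sqrt d$. This applies to the Gaussian kernel $\exp(-|x-y|^2/\eta)$. Indeed, its $\lambda_\ell$ is proportional to the Bessel function $I_{\ell+d/2-1}(2/\eta)$ (Minh et al., 2006), which is positive and strictly decreasing in the order. We obtain the following.

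\begin{corollary}
For $d\ge4$, every dot-product kernel has $M(K)\le C\sqrt{d\log d}$, and one basis serves all of them. The Gaussian kernel of any width satisfies
$$
\sqrt d\le M(K)\le C\sqrt{d\log d}.
$$
\end{corollary}

Giving up orthogonality does not improve the exponent in the worst case. In any expansion $x\cdot y=\sum_k\lambda_k\psi_k(x)\psi_k(y)$ with $\lambda_k>0$, each $\psi_k$ lies in the reproducing kernel Hilbert space. Hence it is linear, and $\|\psi_k\|_\infty^2=d\int\psi_k^2$. Together with \eqref{mercer} this gives a second consequence.

\begin{corollary}
For $d\ge4$, every dot-product kernel has an expansion with $\sum_k\lambda_k\|\psi_k\|_\infty^2\le CF(1)\,d\log d$. For the linear kernel this sum equals $d$ in every expansion.
\end{corollary}

We do not know whether the factor $\sqrt{\log d}$ in $M(K)$ is needed. The case $d=3$ is not covered, and to our knowledge even the finiteness of the bound is open there.

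\section{Proof of the main result}

Fix $d\ge4$ and $\ell\ge1$, and put $m=d-2$, $L=\sqrt\ell$ and $H=H_\ell$. Then
$$
n:=\dim H=\binom{\ell+m}{m}+\binom{\ell+m-1}{m},\qquad (\ell/d)^m\le n\le2(\ell+1)^m.
$$
We write $\|\cdot\|$ for $\mathcal L_2$ and operator norms, and $|\cdot|$ for Euclidean and Frobenius norms. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\asymp$ hides only such constants.

Let $Z_x\in H$ represent evaluation at $x$, so that $\|Z_x\|^2=n$. For a subspace $E\subseteq H$ with orthogonal projection $P_E$, define
$$
\Phi_E(x)=\|P_EZ_x\|^2=\sum_ie_i(x)^2,\qquad \wt(E)=\min\sum_i\|e_i\|_\infty^2 .
$$
Here $\{e_i\}$ is an orthonormal basis of $E$, and the minimum is over all such bases. On orthogonal sums, $\Phi$ is additive and the \emph{weight} $\wt$ is subadditive. It will be enough to bound $\wt(H)$.

\subsection{Recombining orthonormal functions}

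The \emph{profile} of an orthonormal family $e_1,\dots,e_k$ is the function $\sqrt k\max_i|e_i(x)|$.

\begin{lemma}\label{mix}
(i) If mutually orthogonal spaces $F_1,\dots,F_p$ have orthonormal bases with profiles $g_1,\dots,g_p$, then $\wt(\bigoplus F_i)\le36\|\sum g_i\|_\infty^2$.

(ii) If $\wt(E)\le M^2\dim E$, then $E$ has an orthonormal basis bounded by $8M$.
\end{lemma}

\begin{proof}
The Haar matrix of order $2^v$ is orthogonal. It has one constant column and, for $i=1,\dots,v$, a group of $2^{v-i}$ columns with disjoint supports and nonzero entries $\pm2^{-i/2}$. Each row has $\ell_1$ norm below $3$. If we attach orthonormal functions to the columns, the rows give another orthonormal basis of their span.

(i) Suppose first that all the sizes are powers of two. Two families $\{e_i\},\{f_i\}$ of equal size can be replaced by $\{(e_i\pm f_i)/\sqrt2\}$, whose profile is at most the sum of the two profiles. This is the step of Bisiacco and Pillonetto (2024). Repeat it until the sizes are distinct, and let $k=2^v$ be the largest.

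If there is a family of size $2^{v-i}$ with $i\ge1$, attach it to group $i$ of the Haar matrix of order $k$. Fill the other columns from the largest family, and keep its unused members as they are. This gives fewer than $2k$ functions, each bounded by $3k^{-1/2}\sum g_i$. So the weight is at most $18\|\sum g_i\|_\infty^2$.

In general, split each basis according to the binary expansion of its size. The $j$th largest piece of the $i$th basis has profile at most $2^{(1-j)/2}g_i$. Apply the previous case to the $j$th pieces and sum over $j$.

(ii) Take a minimizing basis. For each member $f$ with $\|f\|_\infty>2M$, choose a power of two $k_f$ with $\|f\|_\infty^2/(4M^2)\le k_f<\|f\|_\infty^2/(2M^2)$. Since $\sum k_f\le\dim E$, we can form disjoint groups, each made of one such $f$ and $k_f-1$ members bounded by $2M$. Apply to each group the Haar matrix, with $f$ on the constant column. The results are bounded by $2M+3\cdot2M$.
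\end{proof}

For example, families $\{e_1,\dots,e_4\}$, $\{f_1,f_2\}$ and $\{h\}$ become in (i)
$$
\tfrac12(e_1+h)\pm\tfrac1{\sqrt2}f_1,\qquad \tfrac12(e_1-h)\pm\tfrac1{\sqrt2}f_2,\qquad e_2,\ e_3,\ e_4 .
$$

\subsection{The case of moderate degree}

For every subspace $E\subseteq H$,
\begin{equation}\label{global}
\wt(E)\le C\,\|\Phi_E\|_\infty\,d\log(2\ell).
\end{equation}
Indeed, by Bernstein's inequality on great circles, $\|f\|_\infty$ is at most twice the maximum of $|f|$ on a geodesic $1/(2\ell)$-net, for all $f\in H$. There is such a net with at most $(C\ell)^d$ points. If $k=\dim E$, a member $e$ of a uniformly random orthonormal basis satisfies $|e(x)|>t\sqrt{\Phi_E(x)/k}$ with probability at most $2e^{-t^2/2}$. A union bound over the net and the $k\le n$ members gives \eqref{global}.

Put $R_0=d^A$, where $A$ is an absolute constant chosen last. If $L<R_0^2$, then \eqref{global} with $E=H$ and Lemma \ref{mix}(ii) prove Proposition \ref{main}. From now on we assume $L\ge R_0^2$, and the constants $C,c$ do not depend on $A$.

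\subsection{The case of large degree: geometry of great circles}

\subsubsection{Coordinates}

Let $\G$ be the set of two-dimensional subspaces of $\R^d$, called planes, with its invariant probability measure $dz$. The great circle of $z$ is $z\cap\Sp$. Let $Q_z$ be the projection onto $z$, and put $\rho(z,z')=|Q_z-Q_{z'}|$. We write $B(z,r)$ for closed balls and $\Sigma^r$ for the closed $r$-neighbourhood of $\Sigma\subseteq\G$. By comparing volumes in the space of matrices, an $r'$-separated subset of $B(z,r)$ has at most $(1+2r/r')^{d^2}$ elements.

For $x\in\Sp$, let $\pi_x$ be the uniform probability measure on the planes containing $x$, and define
$$
\tau(\Sigma)=\sup_x\pi_x(\Sigma).
$$
The average of $\pi_x$ over $x$ is $dz$. All the sets considered below are Borel.

For $X\in\R^{m\times2}$ let $z(X)=\{(s,Xs):s\in\R^2\}$ and $\Gamma=I+X^\top X$. The first block column of $Q_{z(X)}$ consists of $\Gamma^{-1}$ and $X\Gamma^{-1}$. The map $X\mapsto z(X)$ is $C$-Lipschitz. Conversely, if $|X|\le10d$ and $\rho(z(X),z')\le d^{-C}$, then inverting the upper block shows that $z'=z(X')$ with
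\begin{equation}\label{chart}
|X-X'|\le d^C\rho(z(X),z').
\end{equation}

Identify $\R^2$ with $\mathbb C$. Let $x=(s,y)\in\Sp$. If $s=0$, no plane of the chart contains $x$. Otherwise put $\hat s=s/|s|$. The planes of the chart through $x$ are parametrized by $u=X(i\hat s)\in\R^m$, and under $\pi_x$ this vector has density
\begin{equation}\label{density}
c_m\,(\hat s^\top\Gamma\hat s)^{m/2}(\det\Gamma)^{-(m+1)/2},
\end{equation}
where $c_m\ge C^{-d}$ normalizes the standard Cauchy density on $\R^m$.

To verify this, let $J_x$ be the orthogonal projection of $\R(i\hat s)\oplus\R^m$ onto $x^\perp$. Its determinant has modulus $|s|$. The line through $J_x(i\hat s,u)$ is uniform in $x^\perp$, so $u$ has density $c_m|s|\,|J_x(i\hat s,u)|^{-m-1}$. Now use $|J_x(i\hat s,u)|=|s|\sqrt{\det\Gamma}$ and $|s|^{-2}=\hat s^\top\Gamma\hat s$.

\subsubsection{Cores separated by thin walls}

\begin{lemma}\label{cores}
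Let $0<r\le d^{-C}$ and $0<w\le d^{-C}r$. There are finitely many closed sets in $\G$, called cores, with the following properties. Each contains a ball of radius $w$ and has diameter at most $r$, and their mutual distances are at least $10w$. The set $\Omega$ of those $z$ for which $B(z,w)$ is not contained in the union of the cores satisfies
\begin{equation}\label{thin}
\pi_x(\Sigma\cap\Omega)\le d^C\,\frac wr\,\pi_x(\Sigma^r)\qquad\text{for all }x\text{ and }\Sigma.
\end{equation}
\end{lemma}

\begin{proof}
Use the charts over the $\binom d2$ coordinate planes. Choosing a largest $2\times2$ minor and applying Cramer's rule shows that every plane has, in some chart, all entries of $X$ in $[-1,1]$. The $2m$ functionals
$$
\xi_{j,\pm}(X)=X_{j,1}\pm X_{j+1,2},\qquad j\in\mathbb Z/m\mathbb Z,
$$
form an orthogonal coordinate system. Put $h=d^{-C}r$, and cut each chart into closed cubes along the hyperplanes $\xi_{j,\pm}\in h\mathbb Z$. List as $U_1,U_2,\dots$ the cubes, from all charts, that meet $[-1,1]^{m\times2}$. They cover $\G$ and have diameter at most $r$. The cores are the $w$-neighbourhoods of the nonempty sets
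$$
\{z:B(z,12w)\subseteq U_i\}\setminus\textstyle\bigcup_{i'<i}U_{i'} .
$$
The claims on size and separation follow directly.

If $z'$ lies in no core and $U_i$ is the first cube containing it, then $B(z',12w)\not\subseteq U_i$. By \eqref{chart}, every point of $\Omega$ therefore has, in some chart, some $\xi_{j,\pm}$ within $d^Cw$ of $h\mathbb Z$.

Fix the chart, the functional and $x$. As a function of $u$, the functional is affine. Its gradient is a unit vector, because $m\ge2$ makes the rows $j$ and $j+1$ distinct. Tile $\R^m$ by cubes of side $h$ with one axis along this gradient. In each tile, the condition above holds on a fraction at most $2d^Cw/h$ of the volume. Each tile has $\rho$-diameter at most $r$. The density \eqref{density} varies on it by a factor at most $2$, since $\hat s^\top\Gamma\hat s$ is fixed and $\log\det\Gamma$ is $C$-Lipschitz. Summing over the tiles that meet $\Sigma$, and then over the at most $d^3$ choices of chart and functional, gives \eqref{thin}.
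\end{proof}

\subsubsection{Packings with no loss in the dimension}

An \emph{$r$-packing} is a finite family of subsets of $\G$, each of diameter at most $d^Cr$, such that great circles taken from different members are at distance at least $r$.

\begin{lemma}\label{pack}
There is an integer $N\le d^C$ with the following property. For every $0<r\le d^{-C}$ there are $\theta\ge C^{-d}r^m$ and a list of at most $CN/\theta$ $r$-packings, repetitions allowed, such that
\begin{itemize}
\item every member $D$ of every packing has $\tau(D)\le\theta$;
\item every ball of radius $r$ is contained in a member of at least $N$ packings of the list.
\end{itemize}
\end{lemma}

\begin{proof}
Write $m=2p+q$, with $q=0$ for even $d$ and $q=3$ for odd $d$. Identify $\R^d$ with $\mathbb C\times\mathbb C^p\times\R^q$ and write
$$
Xs=(as+b\bar s,\ Ys),\qquad a,b\in\mathbb C^p,\quad Y\in\R^{q\times2}.
$$
Conditions on a block of dimension zero are void. Put $\gamma(a)=1+|a|^2$ and $\delta=d^{-8}$, and note that $\sqrt\gamma$ is $1$-Lipschitz. With $|\cdot|_\infty$ denoting the largest modulus of a real coordinate, define the template
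$$
\mathcal T=\big\{d/10\le\gamma(a)\le2d,\quad |b|_\infty\le\delta\sqrt{\gamma(a)},\quad |Y|_\infty\le4\big\}\subset\G .
$$

\emph{Step 1: the density is nearly constant.} Let $d/20\le\gamma(a_0)\le3d$, and consider planes with $|a-a_0|\le1/d$, $|b|\le1/d$ and $|Y|\le C$. For every unit $\hat s$, the number $\hat s^\top\Gamma\hat s=1+|a\hat s+b\bar{\hat s}|^2+|Y\hat s|^2$ lies between $(1-2/d)^2\gamma(a_0)$ and $(1+C/d)\gamma(a_0)$. Hence \eqref{density} is $\asymp c_m\gamma(a_0)^{-m/2-1}$.

The planes through $x=(s,y',y'')$ can be parametrized by $\beta=b/\sqrt{\gamma(a_0)}$ and $u''=Y(i\hat s)$, because
$$
a=(y'-b\bar s)/s,\qquad u=\big(iy'/|s|-2ib\bar{\hat s},\ u''\big).
$$
The Jacobian is $4^p\gamma(a_0)^p$. So, in this region, the density of $(\beta,u'')$ under $\pi_x$ is
\begin{equation}\label{Xi}
\asymp\ \Xi:=c_m4^pd^{-1-q/2}.
\end{equation}

\emph{Step 2: covering by templates.} The event $1/d\le|s|^2\le2/d$, $|y''|^2\le5/d$ has probability at least $c$ on $\Sp$. Indeed, its probability is positive for each $d\ge4$ and has a positive limit along each parity. On this event $a_0=y'/s$ satisfies $d/7\le\gamma(a_0)\le d$.

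Consider the planes through such an $x$ with $|\beta|_\infty\le(1-1/d)\delta$ and $|u''|\le1$. They have $|a-a_0|=|b|\le d^{-7}$ and $|Y|_\infty\le\sqrt5+1$, so they satisfy the inequalities defining $\mathcal T$ with margin $d^{-C}$. By \eqref{chart} they lie in $\mathcal T^-=\{z:B(z,\eta)\subseteq\mathcal T\}$, for some $\eta=d^{-C}$. Averaging \eqref{Xi} over $x$, the measure $v$ of $\mathcal T^-$ satisfies
\begin{equation}\label{vol}
v\ge c\,\Xi\,(2\delta)^{2p}.
\end{equation}

Take $\lceil2N_1/v\rceil$ independent uniform rotations. By Chernoff's bound, a given plane lies in fewer than $N_1$ of the rotated copies of $\mathcal T^-$ with probability at most $e^{-N_1/4}$. There is an $\eta$-net of $\G$ with at most $(5/\eta)^{d^2}$ points. Thus, for some integer $N_1\le d^C$, we can fix the rotations so that every plane lies in at least $N_1$ copies of $\mathcal T$. Put $N=dN_1$.

Let $\Delta=d^Cr$ be such that moving a plane of $\mathcal T$ by $r$ changes $a$, $b$ and $Y$ by at most $\Delta$, and such that $\Delta\ge(1+10d)^2r$. As $r$ is small, we may assume $d^{20}\Delta\le1$.

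\emph{Step 3: colouring the block $Y$.} Let $q=3$. We colour the matrices of $\Delta\mathbb Z^{3\times2}\cap[-5,5]^{3\times2}$ with at most $C\Delta^{-3}$ colours, so that distinct matrices of one colour satisfy
\begin{equation}\label{code}
|(Y_0-Y_0')\hat s|\ge7\Delta\qquad\text{for all unit }\hat s.
\end{equation}
There is a full lattice $\mathcal O\subset\R^{3\times3}$ whose nonzero elements have $|\det|\ge1$. Any order in a central division algebra of degree $3$ over $\mathbb Q$ will do: the algebra splits over $\R$, and the determinant is the reduced norm, a nonzero integer (Reiner, 1975).

Put $t=\sqrt{C_*\Delta}$, with $C_*$ a large absolute constant. Cut a bounded fundamental domain of $\mathcal O$ into at most $C(t/\Delta)^6$ pieces, in each of which the first two columns vary by less than $\Delta/t$. Colour $Y_0$ by the piece containing $(Y_0/t,0)$ modulo $\mathcal O$.

If $Y_0\ne Y_0'$ share a colour, there is $(O_1,O_2)\in\mathcal O$ with $|tO_1-(Y_0-Y_0')|<\Delta$ and $|O_2|\le C$. It is nonzero because $|Y_0-Y_0'|\ge\Delta$. Hadamard's inequality gives
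$$
1\le|O_1\hat s|\,|O_1(i\hat s)|\,|O_2|\le C|O_1\hat s|/t,
$$
with $C$ independent of $C_*$. Thus $|(Y_0-Y_0')\hat s|\ge t^2/C-\Delta$, which proves \eqref{code}. For $q=0$ we use one colour.

\emph{Step 4: slicing a template.} A packing is specified by three choices:
\begin{itemize}
\item one of the $2d$ cubic grids of side $d^7\Delta$ in $\mathbb C^p=\R^{2p}$ obtained by shifting all coordinates by $jd^6\Delta/2$, for $0\le j<2d$;
\item a cube $B$ of the grid of side $d\Delta$ in $\R^{2p}$ that meets $\{|\beta|_\infty\le(1+1/d)\delta\}$;
\item a colour.
\end{itemize}
Let $B^+$ be the concentric cube of side $(d+2)\Delta$. Take any cube $U$ of the chosen grid that meets $\{d/10\le\gamma\le2d\}$, with centre $a_0$, and any $Y_0$ of the chosen colour. The corresponding member of the packing is
$$
D=\big\{a\in U,\ \dist(a,\partial U)\ge d^4\Delta,\quad b\in\sqrt{\gamma(a_0)}\,B^+,\quad |Y-Y_0|\le3\Delta\big\}.
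$$
Its diameter is at most $d^Cr$. Since $(1+2/d)^{2p}\le e^2$, estimate \eqref{Xi} gives
$$
\tau(D)\le\theta:=C\,\Xi\,(d\Delta)^{2p}\Delta^q,
$$
and clearly $\theta\ge C^{-d}r^m$. The number of packings is at most $Cd\,(2\delta/(d\Delta))^{2p}\Delta^{-q}$, which by \eqref{vol} is at most $Cdv/\theta$. Applying the rotations of Step 2 gives a list of length at most $CN/\theta$.

\emph{Step 5: separation.} Take $X,X'$ from different members of one packing. If the cubes $U$ differ, then $|a-a'|\ge2d^4\Delta$. On $B^+$ we have $|\beta|\le d^{-6}$, so
$$
|b-b'|\le d^{-6}|a_0-a_0'|+\sqrt{3d}\,\operatorname{diam}B^+\le d^{-6}|a-a'|+4d^2\Delta .
$$
Therefore $|(X-X')\hat s|\ge|a-a'|-|b-b'|\ge\Delta$ for all unit $\hat s$. If the matrices $Y_0$ differ, the same bound follows from \eqref{code}. For unit vectors $x=(s,Xs)$ and $x'=(s',X's')$ we conclude that
$$
|x-x'|\ge\frac{|(X-X')s|}{1+|X'|}\ge\frac{\Delta}{(1+10d)^2}\ge r .
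$$

\emph{Step 6: multiplicity.} Let $z\in\mathcal T$. Each real coordinate of $a$ is within $2d^4\Delta$ of the grid for at most one shift. So at least $d$ shifts keep $a$ farther than this from all faces. For each of them, choose $B$ containing $b/\sqrt{\gamma(a_0)}$ and choose $Y_0$ within $2\Delta$ of $Y$. The resulting member contains $B(z,r)$. Every plane lies in $N_1$ templates, which gives $N$ packings.
\end{proof}

\begin{remark}
The constant in $CN/\theta$ must be absolute, and this dictates the shape of the members. They are much longer in $a$ than in $b$, so the gaps between them take up little volume. Rescaling $b$ by $\sqrt{\gamma(a_0)}$ cancels a factor of \eqref{density} that varies exponentially in $d$. The factor $N$ will be recovered by splitting spaces into $N$ parts.
\end{remark}

\subsection{The case of large degree: localized harmonics}

\subsubsection{Estimates for Gaussian beams}

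For a plane $z$ with orthonormal basis $u,v$, put $\zeta=u+iv$ and $\varphi_z(x)=\kappa(\zeta\cdot x)^\ell$. This complex harmonic is determined up to a phase and conjugation. The variable $|Q_zx|^2$ has the $\mathrm{Beta}(1,m/2)$ law, so $\|\varphi_z\|=1$ for
$$
\kappa^2=\prod_{j=1}^\ell\Big(1+\frac m{2j}\Big)\le(e\ell)^{m/2}.
$$
Rotating within $z$ shows that $\int\varphi_z^2=0$. Hence $\sqrt2\operatorname{Re}\varphi_z$ and $\sqrt2\operatorname{Im}\varphi_z$ are orthonormal in $H$. Let $\Pi_z$ project onto their span. Then
\begin{equation}\label{beam}
\|\Pi_zZ_x\|^2=2|\varphi_z(x)|^2\le2\kappa^2e^{-\ell\dist(x,z)^2},\qquad
\|\Pi_z\Pi_{z'}\|\le2e^{-\ell\rho(z,z')^2/8}.
\end{equation}
For the second bound, $\zeta\cdot\zeta=0$ and Wick's formula give $\langle\varphi_z,\varphi_{z'}\rangle=(\zeta\cdot\bar\zeta'/2)^\ell$, and $|\zeta\cdot\bar\zeta'|^2\le2|Q_{z'}\zeta|^2=4-\rho(z,z')^2$.

Put $d\nu=(n/2)\,dz$ and $T_\Sigma=\int_\Sigma\Pi_z\,d\nu$. The operator $T_\G$ is symmetric, commutes with the irreducible action of $O(d)$ and has trace $n$. So $T_\G=I$ and $0\le T_\Sigma\le I$. It follows that
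\begin{equation}\label{env}
\|T_\Sigma Z_x\|^2\le\langle Z_x,T_\Sigma Z_x\rangle=n\mu_x(\Sigma),\qquad
\mu_x(\Sigma):=\int_\Sigma|\varphi_z(x)|^2dz .
\end{equation}
The average of $(u\cdot x)^{2\ell}$ over $u\in z\cap\Sp$ is a constant multiple of $|\varphi_z(x)|^2$. Thus $\mu_x$ is the mixture of the measures $\pi_u$ with weight proportional to $(u\cdot x)^{2\ell}$. In particular $\mu_x(\Sigma)\le\tau(\Sigma)$, and \eqref{thin} holds with $\mu_x$ in place of $\pi_x$.

A uniform plane is spanned by two independent uniform points, and each of them is within $r$ of a fixed plane with probability at most $r^m$. Hence
\begin{equation}\label{ball}
\nu(B(z,t/L))\le(2t)^{2d}\qquad(t\ge1).
\end{equation}
Volumes and cardinalities will be absorbed by the following rule. For fixed $\alpha>\alpha'>0$ and $C$, once $A$ is large,
\begin{equation}\label{absorb}
t^{Cd^2}e^{-t^\alpha/C}\le e^{-t^{\alpha'}}\qquad\text{for all }t\ge\sqrt{R_0},
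\end{equation}
because $d^2\le t^{4/A}$. For instance, summing \eqref{beam} over shells of width $1/L$ gives
\begin{equation}\label{far}
\|\Pi_zT_\Sigma\|\le e^{-t^{3/2}}\qquad\text{if }L\rho(z,\Sigma)\ge t\ge\sqrt{R_0}.
\end{equation}

\subsubsection{Random rotations of a concentrated space}

Let $R_0\le R\le L^{3/4}$. We call $E$ \emph{$R$-concentrated on $\Sigma$}, with centre $z_0$, if $\Sigma\subseteq B(z_0,R/L)$ and
$$
\|\Pi_zP_E\|\le\exp\big(-(R+L\rho(z,z_0))^{1/20}\big)\qquad\text{for }z\notin\Sigma .
$$
Put $\varepsilon_{z_0}(x)=\kappa\exp\big(-(R+L\dist(x,z_0))^{1/30}\big)$. For such spaces, $\log\ell$ in \eqref{global} can be replaced by $\log R$.

\begin{lemma}\label{local}
Let $E$ be $R$-concentrated on $\Sigma$, with dimension $k\ge1$.

(i) We have $k\le R^{3d}$ and $\sqrt{\Phi_E(x)}\le\sqrt{n\mu_x(\Sigma)}+\varepsilon_{z_0}(x)$. If $\dist(x,z)\ge\sqrt R/L$ for all $z\in\Sigma$, then $\sqrt{\Phi_E(x)}\le2\varepsilon_{z_0}(x)$.

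(ii) If $k\ge Nd\log R$, then $E$ is an orthogonal sum of $N$ spaces $E'$, each satisfying
$$
\Phi_{E'}(x)\le Cn\mu_x(\Sigma)/N+C\varepsilon_{z_0}(x)^2\qquad\text{for all }x.
$$

(iii) If $\Phi_E\le\Lambda$ everywhere and $\Lambda\ge\max\{n\tau(\Sigma),\kappa^2\}/R$, then $E$ has an orthonormal basis with profile at most $C\sqrt{\Lambda d\log R}$.
\end{lemma}

\begin{proof}
(i) By \eqref{ball} and \eqref{absorb}, $k=\int\operatorname{tr}(\Pi_zP_E)\,d\nu\le2\nu(\Sigma)+\frac12\le R^{3d}$. In particular $\nu(\Sigma)>0$.

Put $t=R+L\dist(x,z_0)$, $t_1=R+L\rho(z,z_0)$ and $t_2=L\dist(x,z)$. Then $t\le t_1+t_2$, so $t_1^{1/20}+t_2^2\ge t^{1/20}-1$. Also $\int e^{-t_1^{1/20}/2}d\nu\le1$. By \eqref{beam},
\begin{equation}\label{err}
\|P_EZ_x-P_ET_\Sigma Z_x\|\le\sqrt2\,\kappa\int e^{-t_1^{1/20}-t_2^2/2}\,d\nu\le\varepsilon_{z_0}(x).
\end{equation}
Together with \eqref{env}, this gives the first bound on $\Phi_E$. For the second, let $t_*=\inf_\Sigma t_2\ge\sqrt R$. Then $t\le2R+t_*\le3t_*^2$, and $n\mu_x(\Sigma)\le2\kappa^2\nu(\Sigma)e^{-t_*^2}\le\varepsilon_{z_0}(x)^2$.

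Call $x$ \emph{near} if $\dist(x,z_0)\le2r$, where $r=R/L$. At all other points the last bound in (i) applies. For (ii) and (iii) we need two preparations.

\emph{An entropy bound.} We claim that, for $0<\eta\le1$, the subset
$$
\mathcal V_0=\big\{P_ET_\Sigma Z_x/\sqrt{n\mu_x(\Sigma)}:x\text{ near}\big\}
$$
of the unit ball is covered by $(CR^3/\eta)^d$ balls of radius $\eta$.

Take $z_0$ as the first coordinate plane and write $x=(s,y)$, with $s=\sqrt{1-|y|^2}\,e^{i\omega}$ and $|y|\le2r$. For $z\in\Sigma$ write $\zeta\cdot x=\alpha s+\alpha'\bar s+\zeta''\cdot y$. We have
$$
|\zeta''|^2\le r^2/2,\qquad 2|\alpha|^2+2|\alpha'|^2=2-|\zeta''|^2,\qquad 4\alpha\alpha'=-\zeta''\cdot\zeta'' .
$$
After conjugating $\zeta$ if necessary, $|\alpha|\ge1/2$ and $|\alpha'|\le r^2$. Then $\varphi_z(x)=\kappa\alpha^\ell e^{i\phi}h_z^\ell$, where $\phi=\ell\omega$ modulo $2\pi$ and
$$
h_z=\sqrt{1-|y|^2}\,\big(1+e^{-2i\omega}\alpha'/\alpha\big)+e^{-i\omega}\zeta''\cdot y/\alpha .
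$$
Here $|h_z|\ge1/2$, $|\partial_\omega h_z|\le Cr^2$ and $|\nabla_yh_z|\le Cr$.

Treat $(\phi,\omega,Ly)$ as free parameters, ranging over a convex subset of the ball of radius $3R$ in $\R^d$. The derivatives of $G(z)=\sqrt2\kappa\alpha^\ell e^{i\phi}h_z^\ell$ in unit directions are at most $CR^2|G(z)|$. So $G/\|G\|$ is $CR^2$-Lipschitz with values in $\mathcal L_2(\Sigma,\nu)$.

At the parameters of $x$ we have $\|G\|^2=n\mu_x(\Sigma)$ and $T_\Sigma Z_x=\int_\Sigma\sqrt2\operatorname{Re}(\overline{G(z)}\varphi_z)\,d\nu$. This integral is a real-linear contraction in $G$, because $T_\Sigma\le I$. The claim follows.

\emph{Random splittings.} Let $0\in\mathcal V\subset\R^k$, with covering numbers $\mathcal N(\eta)$. Dudley's inequality bounds its Gaussian width by $w(\mathcal V)\le C\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta$. The projection $P$ onto a uniform $k'$-dimensional subspace satisfies
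$$
\operatorname{diam}(P\mathcal V)\le Ck^{-1/2}\big(w(\mathcal V)+\sqrt{k'}\operatorname{diam}\mathcal V\big)
$$
with probability at least $1-2e^{-k'}$ (Vershynin, 2018, Theorems 8.1.10 and 7.7.1).

Suppose that $\mathcal V\subset E$ lies in the ball of radius $\sigma$, and that $\mathcal N(\eta\sigma)\le(R/\eta)^{Cd}$ for $\eta\le1$. Then $w(\mathcal V)\le C\sigma\sqrt{d\log R}$. Split $E$ uniformly at random into orthogonal spaces $E_i$ of prescribed dimensions $k_i\ge1$. Enlarge each to a uniform subspace of dimension $k_i+\lceil4d\log R\rceil$, and take a union bound over the at most $R^{3d}$ spaces. Some splitting then satisfies, for all $i$,
\begin{equation}\label{split}
\sup_{h\in\mathcal V}\|P_{E_i}h\|^2\le C\sigma^2(k_i+d\log R)/k .
\end{equation}
If the enlarged dimension would exceed $k$, the bound for that $i$ is trivial.

(ii) Apply \eqref{split} to $\mathcal V_0\cup\{0\}$, with $\sigma=1$ and $N$ dimensions $k_i\le2k/N$. Then use \eqref{err}.

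(iii) Let $\mathcal V=\{P_ET_\Sigma Z_x:x\text{ near}\}\cup\{0\}$. By \eqref{err} it lies in the ball of radius $\sigma=2\sqrt\Lambda$. It is contained in $[0,\sqrt{R\Lambda}]\cdot\mathcal V_0$, so it has the required covering numbers. Apply \eqref{split} with all $k_i=1$. The profile is at most $C\sqrt{\Lambda d\log R}+2\sqrt k\,\varepsilon_{z_0}$, and $\sqrt k\,\varepsilon_{z_0}\le\kappa/\sqrt R\le\sqrt\Lambda$.
\end{proof}

\subsubsection{Splitting the harmonics into concentrated spaces}

Put $R_j=R_0^{2^j}$, and let $J$ be the last index with $R_J^2\le L$, so that $L<R_J^4$. For $0\le j\le J$, apply Lemma \ref{cores} with
$$
r_j=R_j/L,\qquad w_j=R_j^{3/4}/L .
$$
This gives the cores of level $j$ and a set $\Omega_j$. We form a tree whose root is $\G$, at level $J+1$. The children of a node $S^*$ of level $j+1$ are the cores $S$ of level $j$ with $S^{w_j}\subseteq S^*$.

\begin{lemma}\label{tree}
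There are subspaces $W_S$, with $W_\G=H$, such that the spaces of the children of a node are mutually orthogonal and lie in the space of that node. For $S$ of level $j\le J$,
$$
\|\Pi_z(I-P_{W_S})\|\le3e^{-R_j}\quad(z\in S),\qquad
\|\Pi_zP_{W_S}\|\le3e^{-R_j}\quad(z\notin S^{2w_j}).
$$
\end{lemma}

\begin{proof}
We proceed from the root downwards. Let the parent have space $W^*$, and write $R=R_j$ and $w=w_j$. For a child $S$, let $T=T_{S^w}$, and let $V_S$ be the span of its eigenvectors with eigenvalue at least $e^{-R}$. For $z\in S$, \eqref{far} gives
$$
\|\Pi_z(I-P_{V_S})\|\le\|T(I-P_{V_S})\|+\|\Pi_z(I-T)\|\le2e^{-R}.
$$
Every operator $B$ satisfies $\|BP_{V_S}\|\le e^R\|BT\|$. Hence $\|\Pi_zP_{V_S}\|\le e^{R-R^{9/8}}$ for $z\notin S^{2w}$.

Also $\|BT\|\le(4R)^{2d}\sup_{z\in S^w}\|B\Pi_z\|$. Apply this with $B=P_{V_{S'}}$ for another child $S'$, and with $B=I-P_{W^*}$, using the inductive hypothesis. We get
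$$
\|P_{V_{S'}}P_{V_S}\|\le(4R)^{2d}e^{2R-R^{9/8}},\qquad
\|(I-P_{W^*})P_{V_S}\|\le3(4R)^{2d}e^{R-R^2}.
$$

There are at most $R^{Cd^2}$ children. Define $\Psi(f_S)_S=P_{W^*}\sum_Sf_S$ on the external orthogonal sum of the $V_S$. By \eqref{absorb}, $\|\Psi^*\Psi-I\|\le e^{-2R}$, and $\Psi$ moves unit vectors of each $V_S$ by at most $e^{-2R}$. The isometry $\Psi(\Psi^*\Psi)^{-1/2}$ into $W^*$ moves them by at most $3e^{-2R}$. Let $W_S$ be the image of $V_S$ under it. Then $\|P_{W_S}-P_{V_S}\|\le e^{-R}$, and both estimates follow.
\end{proof}

Let $E_S$ be the orthogonal complement in $W_S$ of the spaces of the children of $S$, so that $E_S=W_S$ at level $0$. Then $H$ is the orthogonal sum of all the $E_S$. For $S$ of level $j\le J$, let $\Sigma_S$ be $S^{2w_j}$ with the children of $S$ removed. These sets are disjoint within each level. We record three properties.

\medskip
\noindent\emph{(a) If $1\le j\le J$, then $\Sigma_S\subseteq\Omega_{j-1}\cup\Omega_j$.}

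A point $z\in\Sigma_S\setminus\Omega_{j-1}$ lies in a core of level $j-1$ that is not a child of $S$. So some $z'\notin S$ has $\rho(z,z')\le2r_{j-1}\le w_j$. Being within $3w_j$ of $S$, the plane $z'$ lies in no core of level $j$. Hence $z\in\Omega_j$.

\medskip
\noindent\emph{(b) Let $j\le J$ and $R=R_j^{3/2}$. Take any nodes $S$ of level $j$ with $S^{2w_j}\subseteq B(z_0,R/L)$. Every subspace of $\bigoplus E_S$ is $R$-concentrated on $\bigcup\Sigma_S$, with centre $z_0$.}

Fix $S$ and $z\notin\Sigma_S$, and put $t=R_j+L\rho(z,S)$. We first show that $\|\Pi_zP_{E_S}\|\le e^{-t^{1/5}}$. Lemma \ref{tree}, applied to $S$ or to the child containing $z$, gives the bound $3e^{-\sqrt{R_j}}$. This suffices if $t<3R_j$.

Otherwise let $i\le J$ be the last level with $2R_i\le L\rho(z,S)$, so that $i\ge j$. The node of level $i$ containing $S$ is at distance at least $r_i>2w_i$ from $z$. Lemma \ref{tree} gives the bound $3e^{-R_i}$, which suffices because $t\le3R_i^4$.

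Finally, $R+L\rho(z,z_0)\le t^2$, and there are at most $(3R)^{d^2}$ nodes. Summing and using \eqref{absorb} proves (b).

\medskip
\noindent\emph{(c) At level $0$, $\dim E_S\ge\lfloor R_0^{1/4}\rfloor$.}

Turning one basis vector of a plane towards a fixed normal by an angle $\omega$ moves the plane by $\sqrt2|\sin\omega|$. So the ball of radius $w_0$ inside $S$ contains $\lfloor R_0^{1/4}\rfloor$ planes at mutual distance at least $\sqrt{R_0}/(2L)$. Pick a unit vector in the range of each corresponding $\Pi_z$ and project it onto $W_S$. By \eqref{beam} and Lemma \ref{tree}, the Gram matrix of the projections is within $Ce^{-R_0/32}$ of the identity, entry by entry. It is therefore nonsingular.

\subsection{The new functions and their weight}

Fix a level $j\le J$, put $R=R_j^{3/2}$, and apply Lemma \ref{pack} with $r=3r_j$. Every member $D$ has diameter at most $R/L$, and we choose a centre $z_D\in D$. For large $A$,
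\begin{equation}\label{kappa}
n\theta\ge(\ell/d)^mC^{-d}(R_j/L)^m\ge\kappa^2 .
\end{equation}
For each node $S$ of level $j$, the $r_j$-neighbourhood of $S^{2w_j}$ lies in a ball of radius $3r_j$. It is therefore contained in a member of each of $N$ packings. We distribute $E_S$ among these members as follows.
\begin{itemize}
\item If $j=0$, properties (b) and (c) allow us to split $E_S$ into $N$ parts by Lemma \ref{local}(ii). Each of the $N$ members receives one part.
\item If $j\ge1$, one of the members receives all of $E_S$.
\end{itemize}
Let $F_D$ be the sum of the spaces received by a member $D$ of a given packing, and let $\Sigma_D\subseteq D$ be the union of the corresponding sets $\Sigma_S$. By (b), $F_D$ is $R$-concentrated on $\Sigma_D$. We claim that
\begin{equation}\label{Lambda}
\Phi_{F_D}\le\Lambda_j,\qquad\text{where}\quad \Lambda_0=Cn\theta/N,\quad \Lambda_j=n\theta R_j^{-1/10}\ \ (j\ge1).
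\end{equation}

For $j=0$, add the bounds of Lemma \ref{local}(ii). The sets $\Sigma_S$ are disjoint, so $\sum_S\mu_x(\Sigma_S)\le\tau(D)\le\theta$. The at most $(3R)^{d^2}$ error terms add up to at most $\kappa^2/R\le n\theta/N$.

For $j\ge1$, we have $(\Sigma_D)^{r_j}\subseteq D$. So (a) and \eqref{thin} give $\mu_x(\Sigma_D)\le2d^CR_j^{-1/8}\theta$. Lemma \ref{local}(i) and \eqref{kappa} then give \eqref{Lambda} for large $A$.

In both cases $\Lambda_j\ge n\theta/R$. By \eqref{kappa} and Lemma \ref{local}(iii), each nonzero $F_D$ has a basis with profile
$$
g_D\le C\sqrt{\Lambda_jd\log R_j}.
$$

Now fix one packing and a point $x$. Great circles from different members are at least $3R_j/L$ apart, so at most one member contains a plane within $\sqrt R/L$ of $x$. For all the others, Lemma \ref{local}(i) gives $g_D(x)\le2R^{3d/2}\varepsilon_{z_D}(x)$. The same separation shows that at most $(Ct)^d$ centres have $\dist(x,z_D)\le t/L$, for $t\ge1$. By \eqref{absorb}, these other profiles add up to at most $\kappa/\sqrt R\le\sqrt{\Lambda_j}$. Lemma \ref{mix}(i) now shows that the whole packing obeys the same bound as a single member:
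$$
\wt\Big(\bigoplus_DF_D\Big)\le C\Lambda_j\,d\log R_j .
$$

There are at most $CN/\theta$ packings. The total weight of level $0$ is therefore at most
$$
\frac{CN}{\theta}\cdot\frac{n\theta}{N}\,d\log R_0=CA\,nd\log d .
$$
The total weight of a level $1\le j\le J$ is at most $CN\,nd\,R_j^{-1/10}\log R_j\le nR_j^{-1/20}$. For large $A$ these terms add up to at most $n$.

Only the space $E=E_\G$ of the root remains. On the cores of level $J$ we have $\|\Pi_zP_E\|\le3e^{-R_J}$, and the complement of their union lies in $\Omega_J$. Hence
$$
\sqrt{\Phi_E(x)}\le\sqrt{n\mu_x(\Omega_J)}+3\kappa ne^{-R_J}.
$$
Here $\mu_x(\Omega_J)\le d^CR_J^{-1/4}$ by \eqref{thin}, and $\kappa n\le R_J^{Cd}$ because $\ell<R_J^8$. So $\Phi_E\le nR_J^{-1/5}$, and \eqref{global} gives $\wt(E)\le n$.

We have imposed finitely many lower bounds on $A$, all of them absolute, and we now fix $A$ to satisfy them. Adding the levels gives
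$$
\wt(H)\le C\,n\,d\log d ,
$$
and Lemma \ref{mix}(ii) completes the proof of Proposition \ref{main}. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. \emph{NeurIPS}, 2019.

M. Bisiacco and G. Pillonetto. Gaussian kernel expansion with basis functions uniformly bounded in $\mathcal L_\infty$. arXiv preprint, 2024.

J. Bourgain. Applications of the spaces of homogeneous polynomials to some problems on the ball algebra. \emph{Proc. Amer. Math. Soc.}, 93, 1985.

N. Burq and G. Lebeau. Injections de Sobolev probabilistes et applications. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 46, 2013.

F. Dai and J. Ran. Uniformly bounded real orthonormal bases of spherical harmonics and spherical polynomials. arXiv:2612.12442, 2026.

P. Elia, K. R. Kumar, S. A. Pawar, P. V. Kumar and H.-F. Lu. Explicit space-time codes achieving the diversity-multiplexing gain tradeoff. \emph{IEEE Trans. Inform. Theory}, 52, 2006.

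F. Gon\c calves, J. P. Ferreira and M. Radziwi\l\l. Uniformly bounded orthonormal bases of homogeneous polynomials on the complex sphere. arXiv:2610.14160, 2026.

X. Han. Spherical harmonics and point configurations on the sphere. arXiv:2209.03403, 2022.

M. He, P. Wang, F. Zhang and Z. Zhu. Uniformly bounded real spherical harmonic bases in dimensions three and higher. arXiv:2611.41316, 2026.

D. Janz, A. Akhavan and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

H. J. Landau and H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty, III. \emph{Bell System Tech. J.}, 41, 1962.

C. Ma, R. Pathak and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.}, 51, 2023.

J. Marzo and J. Ortega-Cerd\`a. Uniformly bounded orthonormal polynomials on the sphere. arXiv:1405.5417, 2014.

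S. Mendelson and J. Neeman. Regularization in kernel learning. \emph{Ann. Statist.}, 38, 2010.

H. Q. Minh, P. Niyogi and Y. Yao. Mercer's theorem, feature maps, and smoothing. \emph{COLT}, 2006.

A. M. Olevskii. \emph{Fourier Series with Respect to General Orthogonal Systems}. Springer, 1975.

I. Reiner. \emph{Maximal Orders}. Academic Press, 1975.

J. Ryll and P. Wojtaszczyk. On homogeneous polynomials on a complex ball. \emph{Trans. Amer. Math. Soc.}, 276, 1983.

I. J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.}, 9, 1942.

B. Shiffman. Uniformly bounded orthonormal sections of positive line bundles on complex manifolds. arXiv:1404.1508, 2014.

S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. \emph{AISTATS}, 2021.

R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

D.-X. Zhou. The covering number in learning theory. \emph{J. Complexity}, 18, 2002.
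}

\end{document}
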